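\documentclass{siamart1116}

\usepackage{amsfonts,mathtools,bm}

\newsiamremark{remark}{Remark}

\def\bsa{\bm{\alpha}}
\def\bsg{\bm{\gamma}}
\def\bsN{\bm{N}}
\def\calA{\mathcal{A}}
\def\calH{\mathcal{H}}
\def\calR{\mathcal{R}}
\def\bbE{\mathbb{E}}
\def\bbI{\mathbb{I}}
\def\bbN{\mathbb{N}}
\def\bbP{\mathbb{P}}
\def\eps{\varepsilon}
\def\defeq{\doteq}

\title{Unbiased Multi-index Monte Carlo with Unknown Orders of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\headers{Unbiased Multi-index Monte Carlo with Unknown Orders}{}

\begin{document}

\maketitle

\begin{abstract}
We ask when the bias of a multi-index discretization can be removed, with finite variance and finite expected cost, if one does not know which directions converge slowly. The discretizations are black boxes. The index $\bsa\in\bbN_0^d$ costs $2^{\bsg\cdot\bsa}$ and has $L^2$ error at most $\max_i 2^{-p_i\alpha_i}$, with orders $p_i\in(0,\infty]$; nothing more is assumed about mixed differences. Put $s=\sum_i\gamma_i/(2p_i)$. For known orders the threshold is $s<1$. When only $s$ is known, we show that linear estimators, a class that contains those of Crisan, Del Moral, Houssineau and Jasra, can succeed if and only if $s<1/d$. Among all adaptive, nonlinear unbiased estimators, variance and cost can be bounded uniformly over the models if and only if $s<1/2$ for $d\geq3$, and if and only if $s\leq1/2$ for $d=2$. Below $1/2$ this is achieved by an explicit max--min estimator. If uniformity is dropped, the threshold returns to $s<1$. We also give criteria for general compact sets of orders, which are necessary and sufficient apart from one boundary case for infinite sets.
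\end{abstract}

\begin{keywords}
Monte Carlo, Multi-index discretization, Unbiasedness, Lower bounds, Anisotropy.
\end{keywords}

\section{Introduction}

Many expectations of interest involve the solution of a differential equation that can be simulated only after discretization. Multilevel Monte Carlo \cite{Giles} lowers the cost of such computations by coupling successive resolutions. Drawing the resolution at random removes the bias altogether \cite{McLeish,Rhee,Vihola}. If the resulting estimator has finite variance and finite expected cost, averaging independent copies gives root mean square error $\eps$ at cost $O(\eps^{-2})$, as exact sampling would.

With several discretization parameters, one must also decide how to divide the effort between them. Multi-index Monte Carlo \cite{Haji} does this through mixed differences. Let $S$ be a real random variable with approximations $S_{\bsa}$, $\bsa\in\bbN_0^d$, and let $\Delta=\Delta_1\cdots\Delta_d$ be the product of the backward differences in the $d$ directions, terms with a negative index being zero. Crisan, Del Moral, Houssineau and Jasra \cite{Crisan} proposed to estimate $\bbE S$ by
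\begin{equation}\label{eq:umimc}
\sum_{\bsa\leq\bsN}\frac{\Delta S_{\bsa}}{\bbP(\bsN\geq\bsa)},
\end{equation}
where $\bsN$ is a random multi-index. They take $\bsN$ to be a vector so that each direction can receive its own share of the effort, and their implementation tunes the truncation law from simulated increments.

We study how far any estimator can go towards this aim when the only information is a standard a priori error bound,
\begin{equation}\label{eq:apriori}
\|S_{\bsa}-S\|_2\leq\max_{1\leq i\leq d}2^{-p_i\alpha_i},
\end{equation}
and one evaluation of $S_{\bsa}$ costs $2^{\bsg\cdot\bsa}$. After rescaling, this covers every bound of the form $C\sum_i h_i^{p_i}$ with $h_i=2^{-\alpha_i}$. It is a quantitative version of the assumption in \cite{Crisan} that the bias vanishes as $\min_i\alpha_i\to\infty$. If the orders $p_i$ are known, one refines so as to keep the terms $p_i\alpha_i$ equal. The method of \cite{Rhee} then works as soon as $\sum_i\gamma_i/(2p_i)<1$.

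As an example, take a partial differential equation in a layered random medium whose orientation is unknown, or changes from one realization to the next. One may know that a single direction is rough without knowing which. Suppose also that meshes are regenerated for each $\bsa$, or that an iterative solver is stopped at a tolerance matched to the total error. Then a bound like \cref{eq:apriori} may be available while a product bound on $\Delta S_{\bsa}$ is not.

\subsection{Contribution and Structure}

Write $\theta_i=\gamma_i/(2p_i)$, and suppose that $\theta$ is known to lie in a compact set $\Theta\subset[0,\infty)^d\setminus\{0\}$. With $\lor$ the componentwise maximum and $|\cdot|$ the $1$-norm, put
\begin{equation}\label{eq:kappa}
\kappa_k=\kappa_k(\Theta)\defeq\max\big\{|\theta^1\lor\dots\lor\theta^k| : \theta^1,\dots,\theta^k\in\Theta\big\}.
\end{equation}
Estimators see the model only through evaluations of the $S_{\bsa}$. We call an estimator \emph{valid} if it is unbiased with finite variance and finite expected cost on every model that satisfies $\|S\|_2\leq1$ and \cref{eq:apriori} for some $\theta\in\Theta$. We call it \emph{uniformly valid} if these two quantities are bounded over the models. We prove the following.
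\begin{enumerate}
\item A valid \emph{linear} estimator exists if and only if $\kappa_d<1$ (\cref{thm:linear}). The negative half applies to \cref{eq:umimc} and its variants in \cite{Crisan}, for every law of $\bsN$.
\item If $\kappa_2<1$, a nonlinear max--min estimator is uniformly valid, even when $\theta$ depends on the realization. For such random orders, no valid estimator exists if $\kappa_2\geq1$ (\cref{thm:maxmin}).
\item For non-random orders, no estimator is uniformly valid if $\kappa_2>1$, even when the weak orders are any fixed multiple of the strong ones. In that range we find the optimal cost exponent of biased methods (\cref{thm:lower}). Validity without uniformity is possible exactly when $\kappa_1<1$ (\cref{prop:pointwise}).
\item For finite $\Theta$ and non-random orders, a uniformly valid estimator exists if and only if $\kappa_1<1$ and $\kappa_2\leq1$ (\cref{thm:critical}). So the boundary value $\kappa_2=1$ can be attained, unlike the boundary for known orders.
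\end{enumerate}
If only $|\theta|=s$ is known, then $\kappa_k=ks$ for $k\leq d$. Ignorance of the anisotropy therefore costs linear methods a factor $d$ in the threshold, and the best uniformly valid method a factor $2$.

The closest ideas come from nonparametric statistics. For linear functionals in Gaussian noise, Cai and Low \cite{Cai} showed that the minimax rate over a finite union of convex sets is governed by pairs of sets, and the linear minimax rate by the convex hull. Our max--min rule is a form of the rule with which Juditsky and Nemirovski \cite{Juditsky} combine pairwise estimates. Comparison through the componentwise maximum of two bandwidths goes back to \cite{KLP}. In approximation theory, linear methods are known to lose logarithmic factors under unknown anisotropy \cite{Temlyakov,Adcock}. These works do not address exact unbiasedness, and their observations do not have resolution-dependent prices. In Monte Carlo, the complexity results of \cite{Haji,Schaden} assume mixed regularity or error expansions, and the dimension-adaptive algorithm of \cite{Robbe} rests on a heuristic bias estimate. To our knowledge, the thresholds above are new.

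\Cref{sec:notation} fixes the model of computation and proves four lemmas. \Cref{sec:theory} contains the main results, and \cref{sec:examples} works them out for two sets of orders. \Cref{sec:summary} discusses their scope.

\section{Notation and Preliminary Results}
\label{sec:notation}

Fix $d\geq2$ and $\bsg\in(0,\infty)^d$, and put $t_{\bsa}\defeq2^{\bsg\cdot\bsa}$. For non-zero $\theta\in[0,\infty)^d$ let
\[
e_\theta(\bsa)\defeq\max_{i:\,\theta_i>0}2^{-\gamma_i\alpha_i/(2\theta_i)}\in(0,1],
\]
which is the right-hand side of \cref{eq:apriori}; a direction with $\theta_i=0$ contributes no error. We have
\begin{equation}\label{eq:basic}
e_{\theta\lor\theta'}=\max(e_\theta,e_{\theta'}),\qquad t_{\bsa}\geq e_\theta(\bsa)^{-2|\theta|}.
\end{equation}
The inequality follows by summing $\gamma_i\alpha_i\geq-2\theta_i\log_2e_\theta(\bsa)$ over $i$.

A \emph{model} is a family of real random variables $(S,(S_{\bsa})_{\bsa\in\bbN_0^d})$ with $\|S\|_2\leq1$. We use the following classes of models, where each condition is required for all $\bsa$.
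\begin{itemize}
\item $\calH_\theta$ is defined by $\|S_{\bsa}-S\|_2\leq e_\theta(\bsa)$, and $\calH(\Theta)\defeq\bigcup_{\theta\in\Theta}\calH_\theta$.
\item For $\lambda\geq1$, the class $\calH^\lambda_\theta\subseteq\calH_\theta$ has the additional weak error bound $|\bbE(S_{\bsa}-S)|\leq e_\theta(\bsa)^\lambda$. The union over $\Theta$ is $\calH^\lambda(\Theta)$. Note that $\calH^1_\theta=\calH_\theta$.
\item $\calR(\Theta)$ consists of the models with \emph{random orders}: for some unobserved $\Theta$-valued random variable $\vartheta$ one has $\bbE[(S_{\bsa}-S)^2/e_\vartheta(\bsa)^2]\leq1$. It contains $\calH(\Theta)$, and $\calR(\{\theta\})=\calH_\theta$.
\end{itemize}
The set $\Theta\subset[0,\infty)^d\setminus\{0\}$ is always non-empty and compact.

An \emph{estimator} has access to a random seed and to independent copies $(S^{(k)}_{\bsa})_{\bsa}$, $k\geq1$, of the model. At each step it either requests a value $S^{(k)}_{\bsa}$, at cost $t_{\bsa}$, or stops and returns a number $Z$. Each decision is a measurable function of the seed and the earlier answers. The total cost is $\tau$. The estimator is \emph{valid} on a class if
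\[
\bbE\tau<\infty,\qquad\bbE Z^2<\infty,\qquad\bbE Z=\bbE S
\]
for every model in the class. It is \emph{uniformly valid} if moreover $\bbE Z^2\leq V$ and $\bbE\tau\leq T$ throughout the class, for some constants $V,T$. It is \emph{linear} if $Z=\sum_{k,\bsa}c_{k,\bsa}S^{(k)}_{\bsa}$, where the finitely many requests and the coefficients depend only on the seed. The coupled-sum and independent-sum estimators of \cite{Crisan} are linear.

For $\ell\geq1$ let $\bsa(\theta,\ell)\defeq(\lceil\ell\theta_i/\gamma_i\rceil)_i$ and $U^\theta_\ell\defeq S_{\bsa(\theta,\ell)}$, and put $U^\theta_0\defeq0$. Then
\begin{equation}\label{eq:chain}
e_{\theta'}(\bsa(\theta,\ell))\leq2^{-\ell/2}\ \text{ for all }\theta'\leq\theta,\qquad t_{\bsa(\theta,\ell)}\leq2^{|\bsg|}2^{\ell|\theta|}.
\end{equation}
For $\delta>0$, replace each coordinate of each $\theta\in\Theta$ by the next strictly larger multiple of $\delta$. We call the resulting finite set $\calA$ a \emph{net}. Its elements have positive coordinates, every $\theta\in\Theta$ lies below one of them, and $\kappa_k(\calA)\leq\kappa_k(\Theta)+d\delta$. The letter $C$ denotes constants that may depend on $\bsg,\Theta,\calA,\lambda$, but not on the level, the accuracy or the model.

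The first lemma is the single-term construction of \cite{Rhee}.

\begin{lemma}\label{lem:debias}
Let $Y_0=0$, $\kappa<1$ and $K\geq1$. Suppose that, for $\ell\geq1$, $\|Y_\ell-S\|_2^2\leq K2^{-\ell}$ and $Y_\ell-Y_{\ell-1}$ can be generated at expected cost at most $K2^{\kappa\ell}$. Let $L\geq1$ be an independent level with probabilities $\pi_\ell\propto2^{-(1+\kappa)\ell/2}$. Then $Z=(Y_L-Y_{L-1})/\pi_L$ is unbiased, and $\bbE Z^2$ and $\bbE\tau$ are bounded in terms of $K$ and $\kappa$.
\end{lemma}

\begin{proof}
The series $\sum_\ell\|Y_\ell-Y_{\ell-1}\|_2^2/\pi_\ell$ and $\sum_\ell\pi_\ell K2^{\kappa\ell}$ are both dominated by multiples of $\sum_\ell2^{-(1-\kappa)\ell/2}$. In particular $Z$ is integrable, and $\bbE Z=\sum_\ell\bbE(Y_\ell-Y_{\ell-1})=\bbE S$.
\end{proof}

The next lemma, which follows \cite{Juditsky}, recovers a number from a matrix having one accurate row whose position is unknown.

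\begin{lemma}\label{lem:maxmin}
For a finite symmetric real matrix $(x_{ab})$, a real $y$ and any index $c$,
\[
\Big(\max_a\min_bx_{ab}-y\Big)^2\leq\sum_b(x_{cb}-y)^2.
\]
\end{lemma}

\begin{proof}
We have $\min_bx_{cb}\leq\max_a\min_bx_{ab}\leq\max_ax_{ac}=\max_bx_{cb}$.
\end{proof}

The remaining two lemmas serve the lower bounds.

\begin{lemma}\label{lem:split}
Let $\bar\theta=\theta^1\lor\dots\lor\theta^k$. Every model in $\calH^\lambda_{\bar\theta}$ is a sum of $k$ models, the $j$th of which lies in $\calH^\lambda_{\theta^j}$.
\end{lemma}

\begin{proof}
By \cref{eq:basic}, $\bbN_0^d$ has a partition into sets $D_j$ with $e_{\bar\theta}=e_{\theta^j}$ on $D_j$. The first model has limit $S$ and approximations $S+(S_{\bsa}-S)\bbI_{D_1}(\bsa)$. For $j\geq2$, the $j$th has limit $0$ and approximations $(S_{\bsa}-S)\bbI_{D_j}(\bsa)$.
\end{proof}

\begin{lemma}\label{lem:two}
Consider two models on one probability space, with constant limits $S=\mu>0$ and $S'=0$, such that the pairs $(S_{\bsa},S'_{\bsa})$ are independent across $\bsa$. Consider an estimator that stops almost surely on both. Let $n_{\bsa}$ be the expected number of copies that it evaluates at $\bsa$ under the first model, and put $Q\defeq\sum_{\bsa}n_{\bsa}\bbP(S_{\bsa}\neq S'_{\bsa})$.
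\begin{enumerate}
\item If it is unbiased with second moment at most $V$ on both models, then $Q\geq\mu^2/(4V)$.
\item If its root mean square error is at most $\mu/4$ on both models, then $Q\geq1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run it on both models with the same seed and coupled copies, obtaining $Z$ and $Z'$. The runs coincide unless the first one requests an entry $(k,\bsa)$ at which the models differ. Whether it requests $(k,\bsa)$ is determined by the seed and the other entries, so it is independent of the pair of values at $(k,\bsa)$. A union bound gives $\bbP(Z\neq Z')\leq Q$.

In the first case, $\mu=\bbE(Z-Z')\leq\sqrt Q\,\|Z-Z'\|_2\leq2\sqrt{QV}$. In the second, Chebyshev's inequality shows that $Z>\mu/2>Z'$ with probability at least $1/2$.
\end{proof}

\section{Main Theoretical Results}
\label{sec:theory}

We treat random orders first, because the lower bound for that case also yields the one for linear estimators.

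\subsection{The max--min estimator}

Given a net $\calA$, define
\begin{equation}\label{eq:Y}
Y_\ell\defeq\max_{a\in\calA}\,\min_{b\in\calA}\,U^{a\lor b}_\ell=\max_{a\in\calA}\,\min_{b\in\calA}\,S_{\bsa(a,\ell)\lor\bsa(b,\ell)}.
\end{equation}
The \emph{max--min estimator} is $(Y_L-Y_{L-1})/\pi_L$, with all values taken from one copy of the model and with $L$ as in \cref{lem:debias} for $\kappa=\kappa_2(\calA)$.

\begin{theorem}\label{thm:maxmin}
If $\kappa_2<1$, the max--min estimator with a sufficiently fine net is uniformly valid on $\calR(\Theta)$. If $\kappa_2\geq1$, no estimator is valid on $\calR(\Theta)$.
\end{theorem}

\begin{remark}
The nonlinear rule is applied to each realization before any averaging, which is why it does not interfere with debiasing. The number of evaluations is bounded independently of $L$. The estimator is positively homogeneous, so it does not need to know the constant in the error bound.
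\end{remark}

\begin{proof}
\emph{Upper bound.} Choose $\calA$ with $\kappa_2(\calA)<1$. Apply \cref{lem:maxmin} to each realization, with $c\in\calA$ such that $c\geq\vartheta$. By \cref{eq:chain},
\[
(Y_\ell-S)^2\leq\sum_b(U^{c\lor b}_\ell-S)^2\leq2^{-\ell}\sum_{a,b}\frac{(U_\ell^{a\lor b}-S)^2}{e_\vartheta(\bsa(a\lor b,\ell))^2}.
\]
Thus $\|Y_\ell-S\|_2^2\leq C2^{-\ell}$. The cost of $Y_\ell$ is at most $C2^{\kappa_2(\calA)\ell}$, and \cref{lem:debias} applies.

\emph{A family of models.} Now let $\theta,\theta'\in\Theta$ satisfy $|\theta\lor\theta'|\geq1$. For $\ell\geq1$ put
\[
A_\ell=\{e_\theta\leq2^{-\ell/2}\},\quad A'_\ell=\{e_{\theta'}\leq2^{-\ell/2}\},\quad w_\ell=\frac1{\ell(\ell+1)},\quad g_\ell=\frac{2^{-\ell/2}}{2\sqrt{w_\ell}}.
\]
For $u\in[1/4,3/4]^{\bbN}$, draw a label $I$ with law $(w_\ell)$, and then a Bernoulli bit $B$ with mean $u_I$. Set $S=g_IB$ and
\[
S_{\bsa}=\begin{cases}g_IB,&\bsa\in A_I\cap A'_I,\\ g_I,&\bsa\in A_I\setminus A_I',\\0,&\bsa\notin A_I.\end{cases}
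\]
Let $\vartheta=\theta$ if $B=1$, and $\vartheta=\theta'$ otherwise. The error $|S_{\bsa}-S|$ is at most $g_I$, and it vanishes unless $2^{-I}<e_\vartheta(\bsa)^2$. Since $w_\ell g_\ell^2=2^{-\ell}/4$, each of the events $B=1$ and $B=0$ contributes at most $1/2$ to $\bbE[(S_{\bsa}-S)^2/e_\vartheta(\bsa)^2]$. Also $\bbE S^2\leq1/4$. The model is therefore in $\calR(\Theta)$, and $\bbE_uS=\sum_\ell w_\ell g_\ell u_\ell$.

\emph{Reduction to uniform bounds.} Suppose that an estimator is valid for all $u$, and let $\Phi(u)=\bbE_uZ^2+\bbE_u\tau$. Realize all the models together by setting $B^{(k)}=\bbI\{\xi_k\leq u_{I^{(k)}}\}$, with independent uniform variables $\xi_k$. The run at $u$ almost surely uses finitely many copies. So if $u^n\to u$ coordinatewise, then almost surely the run at $u^n$ equals the run at $u$ for all large $n$. By Fatou's lemma, $\Phi$ is lower semicontinuous on the compact metrizable space $[1/4,3/4]^{\bbN}$.

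By Baire's theorem, some set $\{\Phi\leq K\}$ has non-empty interior. Hence we can fix $u_1,\dots,u_m$ so that $\Phi\leq K$ whatever the remaining coordinates are. Put $u_\ell=1/2$ for $\ell>m$. Given $n>m$, let $\eps=2^{-n/2}/4$, and obtain $u'$ from $u$ by adding $\eps2^{\ell/2}$ to coordinate $\ell$ for $m<\ell\leq n$. Then
\begin{equation}\label{eq:gap}
\bbE_{u'}Z-\bbE_uZ=\frac\eps2\sum_{m<\ell\leq n}\sqrt{w_\ell}.
\end{equation}

\emph{Information bound.} Say that the bit of copy $k$ is \emph{revealed} at the first request to that copy in $A_{I^{(k)}}\cap A'_{I^{(k)}}$. Let $N_\ell$ be the expected number, under $u$, of revealed bits with label $\ell$. Such a request costs at least $2^\ell$ by \cref{eq:basic}, so $\sum_\ell2^\ell N_\ell\leq K$.

The output is a function of the seed, the labels and the revealed bits. Let $P$ and $P'$ be the laws of these data under $u$ and $u'$. Given the seed, the labels and the earlier bits, a newly revealed bit with label $\ell$ has mean $u_\ell$ under $P$ and $u'_\ell$ under $P'$. The relative entropy of a fair bit with respect to a bit of mean $1/2+x$ is $-\frac12\log(1-4x^2)$, which is at most $4x^2$ for $|x|\leq1/4$. The chain rule gives
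\[
\mathrm{KL}(P\|P')\leq4\eps^2\sum_\ell2^\ell N_\ell\leq4\eps^2K.
\]
Let $f,f'$ be densities of $P,P'$, and factor $f'-f=(\sqrt{f'}+\sqrt f)(\sqrt{f'}-\sqrt f)$. The Cauchy--Schwarz inequality and the standard bound $\int(\sqrt{f'}-\sqrt f)^2\leq\mathrm{KL}(P\|P')$ give
\[
(\bbE_{u'}Z-\bbE_uZ)^2\leq2(\bbE_uZ^2+\bbE_{u'}Z^2)\,\mathrm{KL}(P\|P')\leq16\eps^2K^2.
\]
With \cref{eq:gap}, this yields $\sum_{m<\ell\leq n}\sqrt{w_\ell}\leq8K$ for all $n$. The series diverges, a contradiction.
\end{proof}

Taking $\Theta=\{\theta\}$ shows that the usual condition for known orders cannot be relaxed by any estimator.

\begin{corollary}\label{cor:known}
A valid estimator on $\calH_\theta$ exists if and only if $|\theta|<1$.
\end{corollary}

\subsection{Linear estimators}

A linear estimator has to prepare for the worst order in every direction at once.

\begin{theorem}\label{thm:linear}
A linear estimator that is valid on $\calH(\Theta)$ exists if and only if $\kappa_d<1$. It can then be chosen uniformly valid.
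\end{theorem}

\begin{proof}
Let $\theta^i\in\Theta$ maximize the $i$th coordinate, and put $\bar\theta=\theta^1\lor\dots\lor\theta^d$. Then $|\bar\theta|=\kappa_d$ and $\calH(\Theta)\subseteq\calH_{\bar\theta}$. If $\kappa_d<1$, apply \cref{lem:debias} to $Y_\ell=U^{\bar\theta}_\ell$.

Conversely, let a linear estimator be valid on $\calH(\Theta)$. By \cref{lem:split}, its output on a model in $\calH_{\bar\theta}$ is the sum of its outputs on $d$ models in $\calH(\Theta)$. This sum is square integrable and has the correct mean. The cost does not depend on the model. So the estimator is valid on $\calH_{\bar\theta}$, and \cref{cor:known} gives $\kappa_d<1$.
\end{proof}

One may try to escape this bound by learning the law of $\bsN$ first. A \emph{tuned linear estimator} runs an arbitrary pilot, uses the result to choose a linear estimator, and applies the latter to fresh copies with a fresh seed. It is required to be unbiased conditionally on the pilot.

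\begin{proposition}\label{prop:tuned}
If $\kappa_d>1$, no tuned linear estimator is uniformly valid on $\calH(\Theta)$.
\end{proposition}

\begin{proof}
Suppose that one is, with bounds $V$ and $T$. Run it on the model that is identically zero. Let $n\leq\tau$ be the number of copies used and $c_{k,\bsa}$ the second-stage coefficients. For a deterministic model $x=(x_\infty,(x_{\bsa}))$, put $z_k(x)=\sum_{\bsa}c_{k,\bsa}x_{\bsa}$. We claim that, for $x\in\calH(\Theta)$,
\begin{equation}\label{eq:tuned}
\bbE\sum_kz_k(x)^2\leq V,\qquad\bbE\sum_kz_k(x)=x_\infty.
\end{equation}

Let $\xi$ be Bernoulli with mean $q\in(0,1)$. The model $\xi x/\sqrt q$ is also in $\calH(\Theta)$. Given the seeds, a specified second-stage copy $k$ is the only one of the $n$ copies with $\xi=1$ with probability $q(1-q)^{n-1}$. On that event the output is $z_k(x)/\sqrt q$. Hence $\bbE[(1-q)^{n-1}\sum_kz_k(x)^2]\leq V$, and letting $q\downarrow0$ proves the first claim. It follows that $\bbE\sum_k|z_k(x)|\leq\sqrt{VT}$.

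For almost every pilot seed, the pilot sees only zeros with positive probability. The conditional mean of the output is then $\sqrt q\,\bbE[\sum_kz_k(x)\mid\text{pilot seed}]$. It must equal $\sqrt q\,x_\infty$, which proves the second claim.

Now take $x_\infty=\mu\in(0,1]$ and $x_{\bsa}=\mu\bbI\{e_{\bar\theta}(\bsa)\leq\mu\}$, with $\bar\theta$ as in the previous proof. This model is in $\calH_{\bar\theta}$. By \cref{lem:split} it satisfies \cref{eq:tuned} with $d^2V$ in place of $V$. By \cref{eq:basic}, the expected number of $k$ with $z_k(x)\neq0$ is at most $T\mu^{2\kappa_d}$. The Cauchy--Schwarz inequality gives $\mu^2\leq d^2VT\mu^{2\kappa_d}$, which fails for small $\mu$.
\end{proof}

\begin{remark}\label{rem:directional}
One further hypothesis removes the loss. Suppose that the models in $\calH_\theta$ also satisfy $\|\Delta_iS_{\bsa}\|_2\leq C2^{-p_i\alpha_i}$ whenever $\alpha_i\geq1$, and that $\kappa_1<1$. Each $\bsa\neq0$ has a direction with $\alpha_i\geq1$ and $p_i\alpha_i\geq\bsg\cdot\bsa/(2|\theta|)$, so $\|\Delta S_{\bsa}\|_2\leq Ct_{\bsa}^{-1/(2\kappa_1)}$. Give $\bsN$ independent geometric components with $\bbP(\bsN\geq\bsa)=t_{\bsa}^{-r}$, where $1<r<1/\kappa_1$. Then $\sum_{\bsa}\|\Delta S_{\bsa}\|_2t_{\bsa}^{r/2}$ and $\sum_{\bsa}t_{\bsa}^{1-r}$ converge, and \cref{eq:umimc} is uniformly valid on these models. This is the familiar universality of hyperbolic crosses \cite{Temlyakov}. \Cref{thm:linear} shows that the bound on increments cannot be replaced by the corresponding bound on errors.
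\end{remark}

\subsection{Fixed but unknown orders}

When the orders are not random, an estimator can try to learn them from many copies. The next result shows that this does not move the threshold for uniform validity.

Let $\mathrm{cost}(\eps)$ be the infimum of the worst-case expected cost on $\calH^\lambda(\Theta)$, taken over all estimators, biased or not, with root mean square error at most $\eps$ throughout that class. Let $\mathrm{cost}_{\mathrm{lin}}(\eps)$ be the same infimum over linear estimators. Put $\zeta(\kappa)\defeq2+2(\kappa-1)/\lambda$.

\begin{theorem}\label{thm:lower}
Let $\lambda\geq1$ and $0<\eps\leq1/4$.
\begin{enumerate}
\item If $\kappa_2>1$, no estimator is uniformly valid on $\calH^\lambda(\Theta)$. Moreover, for every $\delta>0$,
\[
\tfrac12(4\eps)^{-\zeta(\kappa_2)}\leq\mathrm{cost}(\eps)\leq C_\delta\,\eps^{-\zeta(\kappa_2)-\delta}.
\]
For finite $\Theta$ one may take $\delta=0$.
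\item If $\kappa_d>1$, then $\mathrm{cost}_{\mathrm{lin}}(\eps)$ is of exact order $\eps^{-\zeta(\kappa_d)}$ as $\eps\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Take $\theta,\theta'\in\Theta$ with $|\theta\lor\theta'|=\kappa_2$. Write $e=e_{\theta\lor\theta'}$ and fix $\mu\in(0,1]$. Set
\[
q_{\bsa}=\min\{1,\mu^2/e(\bsa)^2\}\,\bbI\{e(\bsa)^\lambda\leq\mu\}.
\]
Let the variables $R_{\bsa}$ be independent, equal to $\mu/q_{\bsa}$ with probability $q_{\bsa}$ and to $0$ otherwise. If $q_{\bsa}=0$, then $|R_{\bsa}-\mu|=\mu<e(\bsa)^\lambda\leq e(\bsa)$. If $q_{\bsa}>0$, then $R_{\bsa}$ has mean $\mu$ and variance $\mu^2(1-q_{\bsa})/q_{\bsa}\leq e(\bsa)^2$. So $(\mu,(R_{\bsa}))\in\calH^\lambda_{\theta\lor\theta'}$.

Split this model as in \cref{lem:split}, and change the sign of the second part. This gives models in $\calH^\lambda_\theta$ and $\calH^\lambda_{\theta'}$, with limits $\mu$ and $0$, such that $S_{\bsa}-S'_{\bsa}=R_{\bsa}$. The pair $(S_{\bsa},S'_{\bsa})$ is a function of $R_{\bsa}$, so \cref{lem:two} applies. Whenever $q_{\bsa}>0$, \cref{eq:basic} gives
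\[
q_{\bsa}/t_{\bsa}\leq\mu^2e(\bsa)^{2(\kappa_2-1)}\leq\mu^{\zeta(\kappa_2)}.
\]
Hence $Q\leq\mu^{\zeta(\kappa_2)}\bbE\tau$. A uniformly valid estimator would satisfy $\mu^2\leq4VT\mu^{\zeta(\kappa_2)}$ for all $\mu$, which is impossible because $\zeta(\kappa_2)>2$. Taking $\mu=4\eps$ gives the lower bound on $\mathrm{cost}(\eps)$.

\emph{Upper bound.} Let $\calA$ be a net, or $\Theta$ itself if it is finite, and put $\kappa=\kappa_2(\calA)>1$. Let $m$ be the least integer with $2^{-\lambda m/2}\leq\eps$. For each unordered pair $a,b\in\calA$, including $a=b$, form the multilevel estimator $x_{ab}$ of \cite{Giles}. It is the sum, over $1\leq\ell\leq m$, of independent averages of
\[
\big\lceil\eps^{-2}2^{(\kappa-1)m/2-(\kappa+1)\ell/2}\big\rceil
\]
copies of $U^{a\lor b}_\ell-U^{a\lor b}_{\ell-1}$. Its cost is at most $C(\eps^{-2}2^{(\kappa-1)m}+2^{\kappa m})\leq C\eps^{-\zeta(\kappa)}$. On $\calH^\lambda_a$, its bias is at most $\eps$ and its variance is at most $C\eps^2\sum_{\ell\leq m}2^{(\kappa-1)(\ell-m)/2}\leq C\eps^2$. By \cref{lem:maxmin}, $\max_a\min_bx_{ab}$ has root mean square error at most $C\eps$ on $\calH^\lambda(\Theta)$. Rescale $\eps$ and take the net fine enough.

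\emph{Linear estimators.} Let $\bar\theta$ be as in the proof of \cref{thm:linear}. By \cref{lem:split}, a linear estimator with error $\eps$ on $\calH^\lambda(\Theta)$ has error at most $d\eps$ on $\calH^\lambda_{\bar\theta}$. Apply the first part to the set $\{\bar\theta\}$, for which the estimator just constructed is linear.
\end{proof}

The word ``uniformly'' cannot be removed from \cref{thm:lower}, since for a single fixed model the orders can eventually be learned.

\begin{proposition}\label{prop:pointwise}
A valid estimator on $\calH(\Theta)$ exists if and only if $\kappa_1<1$.
\end{proposition}

\begin{proof}
Necessity follows from \cref{cor:known}. For sufficiency, take a net with $\kappa=\kappa_1(\calA)<1$ and fix a model in $\calH(\Theta)$. Each $a\in\calA$ has positive coordinates, so $\|U^a_\ell-S\|_2$ tends to zero; it is also at most $1$. Put
\[
\rho_a=\sup_{j\geq1}2^j\|U^a_{j+1}-U^a_j\|_2^2,\qquad\rho_{a,\ell}=\max_{1\leq j\leq1+\log_2\ell}\bbE\min\{\ell,2^j(U^a_{j+1}-U^a_j)^2\}.
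\]
Then $\rho_{a,\ell}\uparrow\rho_a$ as $\ell\to\infty$, and summing increments gives $\|U^a_\ell-S\|_2^2\leq16\rho_a2^{-\ell}$. By \cref{eq:chain}, some $c\in\calA$ has $\rho_c\leq(1+2^{-1/2})^2<3$.

At level $\ell$, estimate the expectations defining $\rho_{a,\ell}$ from $\ell^4$ fresh copies. This costs at most $C\ell^5\leq C2^{\kappa\ell}$. Let $\hat a$ minimize the estimate of $\rho_{a,\ell}$, and put $Y_\ell=U^{\hat a}_\ell$, evaluated on a separate copy that is common to all levels. By Hoeffding's inequality, all estimates are within $1$ of their means, except with probability at most $C\ell e^{-2\ell^2}$. For large $\ell$, every $a$ with $\rho_a=\infty$ has $\rho_{a,\ell}>5$, and so is selected only on that exceptional event. Hence $\sup_\ell2^\ell\|Y_\ell-S\|_2^2<\infty$. Now \cref{lem:debias} applies, with a constant $K$ that depends on the model.
\end{proof}

\subsection{The critical case}

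When $\kappa_2=1$, the bounds for $Y_\ell$ in \cref{eq:Y} are of order $2^{-\ell}$ for the mean square error and $2^\ell$ for the cost. This is not enough for \cref{lem:debias}. With fixed orders, however, the expensive values $U^{a\lor b}_\ell$ are needed mainly to settle a disagreement between the cheap sequences $U^a$ and $U^b$. A disagreement can be settled at the first level where it appears, and the decision then serves at all finer levels.

\begin{theorem}\label{thm:critical}
Let $\Theta$ be finite. A uniformly valid estimator on $\calH(\Theta)$ exists if and only if $\kappa_1<1$ and $\kappa_2\leq1$.
\end{theorem}

\begin{proof}
Necessity follows from \cref{cor:known,thm:lower}. For sufficiency, put $\eta=(1-\kappa_1)/4\in(0,1/4)$. Fix a model in $\calH(\Theta)$, and call $a\in\Theta$ \emph{correct} if the model lies in $\calH_a$.

In Steps 1--3 we fix an unordered pair $a,b\in\Theta$, possibly equal, and a level $\ell\geq1$. Write $\bar U_j=U_j^{a\lor b}$. The values $U_j^a$ and $U_j^b$ cost at most $C2^{(1-4\eta)j}$, and $\bar U_j$ costs at most $C2^j$. We construct a cheaper substitute $M^{ab}_\ell$ for $\bar U_\ell$ on one \emph{main} copy of the model. All other copies used are fresh.

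\emph{Step 1: a pilot.} Let
\[
W_j=\min\{2^j(U^a_j-U^b_j)^2,\,2^{\eta j}\},\qquad\phi_j=\bbE W_j.
\]
Compute sample means $\hat\phi_j$, $1\leq j\leq\ell$, from $\lceil\ell^64^{\eta\ell}\rceil$ copies. This costs at most $C2^{(1-\eta)\ell}$. Put
\[
\Lambda_\ell=600+\frac1\ell,\qquad\delta_\ell=\frac1{2\ell(\ell+1)},\qquad J=\min\{j\leq\ell:\hat\phi_j\geq\Lambda_\ell\},
\]
with $\min\emptyset=\infty$. Call the pilot \emph{accurate} if $|\hat\phi_j-\phi_j|\leq\delta_\ell$ for all $j\leq\ell$. By Hoeffding's inequality it is inaccurate with probability at most $2\ell e^{-\ell^2/8}$.

Let $\ell_{ab}\leq\infty$ be the least $n$ with $\max_{j\leq n}\phi_j\geq\Lambda_n-\delta_n$. This number is not random and does not depend on $\ell$. For an accurate pilot,
\begin{equation}\label{eq:pilot}
J=\infty\ \Rightarrow\ \phi_\ell\leq602,\qquad\quad J<\infty\ \Rightarrow\ \phi_J\geq600\ \text{ and }\ J\leq\ell_{ab}\leq\ell.
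\end{equation}
Only $J\leq\ell_{ab}$ needs comment, and only when $n=\ell_{ab}<\ell$. In that case $\Lambda_n-\Lambda_\ell\geq2\delta_n\geq\delta_n+\delta_\ell$, so some $j\leq n$ has $\hat\phi_j\geq\Lambda_n-\delta_n-\delta_\ell\geq\Lambda_\ell$.

Define the \emph{budget} to be $\Gamma=2^{(1-\eta)\ell}$ if $J=\infty$, and $\Gamma=2^{\ell-\eta(\ell-J)}$ otherwise. We shall arrange that, conditionally on an accurate pilot:
\begin{itemize}
\item[(i)] the expected cost of $M^{ab}_\ell$ is at most $C\Gamma$, even if neither $a$ nor $b$ is correct;
\item[(ii)] if $a$ or $b$ is correct, then $\bbE(M_\ell^{ab}-S)^2\leq C2^{-\ell}$.
\end{itemize}

\emph{Step 2: the case $J=\infty$.} On the main copy, put $M^{ab}_\ell=U^a_\ell$ if $W_\ell<2^{\eta\ell}$, and $M_\ell^{ab}=\bar U_\ell$ otherwise. By \cref{eq:pilot} and Markov's inequality, the second alternative has probability at most $602\cdot2^{-\eta\ell}$. This gives (i). If $c\in\{a,b\}$ is correct, then (ii) follows from $\phi_\ell\leq602$ and
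\[
|M_\ell^{ab}-S|\leq|U^c_\ell-S|+(2^{-\ell}W_\ell)^{1/2}+|\bar U_\ell-S|.
\]

\emph{Step 3: the case $J=j<\infty$.} Put $r=\ell-j$. A \emph{vote} is produced as follows. Inspect up to $\lceil2^{\eta j}\rceil$ copies, accepting each with probability $2^{-\eta j}W_j$. On the first accepted copy, vote for $a$ if $|U^a_j-\bar U_j|\leq|U^b_j-\bar U_j|$, and for $b$ otherwise. If no copy is accepted, vote for $a$. A vote costs at most $C2^j$.

Let $v\in\{a,b\}$ win the majority of $2r+1$ independent votes. Call a copy \emph{exceptional} if $|U^v_\ell-\bar U_j|>2^{r-j/2}$ on it. Check $n=\lceil2^{\eta r}\rceil$ further copies, and define on the main copy
\[
M^{ab}_\ell=\begin{cases}\bar U_j&\text{if some checked copy is exceptional},\\ \bar U_\ell&\text{if no checked copy is exceptional but the main copy is},\\ U^v_\ell&\text{otherwise}.\end{cases}
\]

Given $v$, let $q$ be the probability that a copy is exceptional. The second alternative has probability $q(1-q)^n\leq1/n$. The expected cost is therefore at most
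\[
C\big((2r+1)2^j+n2^j+n2^{(1-4\eta)\ell}+2^\ell/n\big)\leq C2^{\ell-\eta r},
\]
where we used $r\leq\ell$ and $\eta<1/4$. This is (i).

For (ii), let $c\in\{a,b\}$ be correct. An accepted copy has density $W_j/\phi_j$ with respect to the law of the model. If it votes against $c$, then $|U^a_j-U^b_j|\leq2|U^c_j-\bar U_j|$, so that $W_j\leq2^{j+2}(U^c_j-\bar U_j)^2$. The last expression has mean at most $16$. The probability that no copy is accepted is at most $e^{-\phi_j}$. A vote thus goes against $c$ with probability at most $16/\phi_j+e^{-\phi_j}\leq1/32$, and
\[
\bbP(v\neq c)\leq2^{2r+1}32^{-(r+1)}\leq8^{-r}.
\]
The votes and checks are independent of the main copy. We split the mean square error into three parts.
\begin{itemize}
\item We always have $|M^{ab}_\ell-S|\leq|\bar U_j-S|+|\bar U_\ell-S|+2^{r-j/2}$. So the event $v\neq c$ contributes at most $8^{-r}\cdot9\cdot4^r2^{-j}=9\cdot2^{-\ell}$.
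\item If $v=c$, Chebyshev's inequality gives $q\leq4^{1-r}$. The first alternative then has probability at most $nq\leq8\cdot2^{-r}$, and contributes at most $8\cdot2^{-r}2^{-j}=8\cdot2^{-\ell}$.
\item In the remaining case $M^{ab}_\ell\in\{U^c_\ell,\bar U_\ell\}$, which contributes at most $2\cdot2^{-\ell}$.
\end{itemize}
This proves (ii).

Whatever the pilot shows, Steps 2 and 3 cost at most $C2^\ell$. Also, $M^{ab}_\ell$ is always one of at most four values $S_{\bsa}$ whose indices are determined by the pilot. Its conditional mean square error is therefore at most $4$, even for an inaccurate pilot.

\emph{Step 4: debiasing.} Put $Y_0=0$ and $Y_\ell=\max_a\min_bM^{ab}_\ell$, using one main copy for all pairs and levels. Consider the pilots of all pairs at levels $\ell$ and $\ell-1$; there are none at level $0$. Let $G_\ell$ be the event that all of them are accurate, and let $\Gamma_\ell\in[2^{(1-\eta)\ell},2^\ell]$ be their largest budget. By \cref{eq:pilot}, on $G_\ell$ we have
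\[
(2^{-\ell}\Gamma_\ell)^{1/2}\leq\sigma_\ell\defeq2^{-\eta\ell/2}+\sum_{a,b:\ \ell_{ab}\leq\ell}2^{-\eta(\ell-\ell_{ab})/2}.
\]
Each pair contributes a single geometric series. Therefore, wherever the numbers $\ell_{ab}$ lie,
\begin{equation}\label{eq:summable}
\sum_\ell\big(\sigma_\ell+2^\ell\bbP(G_\ell^c)\big)\leq C.
\end{equation}
Condition on these pilots. On $G_\ell$, properties (i), (ii) and \cref{lem:maxmin} show that $Y_\ell-Y_{\ell-1}$ has expected cost at most $C\Gamma_\ell$, and that both $Y_\ell-S$ and $Y_\ell-Y_{\ell-1}$ have second moment at most $C2^{-\ell}$. Off $G_\ell$ the corresponding bounds are $C2^\ell$ and $C$. In particular $Y_\ell\to S$ in $L^2$.

The estimator draws $L\geq1$ with probabilities $\pi_\ell=c_02^{-(1-\eta/2)\ell}$, where $c_0$ normalizes, and runs the pilots at levels $L$ and $L-1$. With probability $\chi_L=(2^{(1-\eta)L}/\Gamma_L)^{1/2}$ it continues and returns
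\[
Z=\frac{Y_L-Y_{L-1}}{\pi_L\chi_L}.
\]
Otherwise it returns $0$. The pilots have expected cost at most $C\sum_\ell2^{-\eta\ell/2}$. Since $\pi_\ell\chi_\ell=c_0(2^\ell\Gamma_\ell)^{-1/2}$, level $\ell$ contributes at most $C(\sigma_\ell+2^\ell\bbP(G_\ell^c))$ both to $\bbE Z^2$ and to the remaining expected cost. By \cref{eq:summable}, both totals are bounded uniformly over the models. Finally, $\bbE Z=\sum_\ell\bbE(Y_\ell-Y_{\ell-1})=\bbE S$.
\end{proof}

\section{Examples}
\label{sec:examples}

We evaluate the criteria in two cases. The first also shows that \cref{thm:critical} does not extend to all compact sets.

\subsection{Completely unknown anisotropy}

For $s>0$ let $\Sigma_s=\{\theta\in[0,\infty)^d:|\theta|=s\}$. Taking distinct vertices of this simplex shows that $\kappa_k=ks$ for $k\leq d$.

\begin{theorem}\label{thm:simplex}
On $\calH(\Sigma_s)$, a valid estimator exists if and only if $s<1$, and a valid linear estimator exists if and only if $s<1/d$. A uniformly valid estimator exists if and only if $s\leq1/2$ when $d=2$, and if and only if $s<1/2$ when $d\geq3$.
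\end{theorem}

\begin{proof}
After \cref{sec:theory}, only uniform validity at $s=1/2$ remains. For $d=2$, every point of $\Sigma_{1/2}$ lies below $(1/2,1/4)$ or $(1/4,1/2)$. This two-point set has $\kappa_1=3/4$ and $\kappa_2=1$, so \cref{thm:critical} applies.

Let $d\geq3$, and suppose that an estimator is uniformly valid with bounds $V,T$. Fix $n\geq1$, put $\mu=2^{-n}$, and define for $0\leq k\leq n$
\[
A=\{\bsa:\gamma_1\alpha_1\geq n\},\qquad A_k=\{\bsa:\gamma_2\alpha_2\geq k,\ \gamma_3\alpha_3\geq n-k\}.
\]
These are the sets $\{e_\theta\leq\mu\}$ for $\theta=(1/2,0,\dots,0)$ and for $\theta=(0,k,n-k,0,\dots,0)/(2n)$. Hence $\calH(\Sigma_{1/2})$ contains the model $S=\mu$, $S_{\bsa}=\mu\bbI_A(\bsa)$, and each of the models $S'=0$, $S'_{\bsa}=\mu\bbI_{A\setminus A_k}(\bsa)$. By \cref{lem:two}, under the first model the expected number of requests in $A\cap A_k$ is at least $4^{-n}/(4V)$, for every $k$.

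Suppose that $\bsa$ belongs to $m\geq1$ of the sets $A\cap A_k$. The extreme values of $k$ differ by at least $m-1$, so $t_{\bsa}\geq2^{2n+m-1}\geq m4^n$. Summing over $k$ gives $T\geq(n+1)/(4V)$. This fails for large $n$.
\end{proof}

For $1/d<s<1/2$, averaging the max--min estimator gives accuracy $\eps$ on $\calH(\Sigma_s)$ at cost $O(\eps^{-2})$. By \cref{thm:lower}, every linear method needs a cost of order at least $\eps^{-2ds}$, even if it is allowed to be biased.

\subsection{One rough direction}

Let $d=3$ and $\bsg=(1,1,1)$. Suppose that a scheme has order $2$ in two directions and order $p\leq2$ in the third, and that it is not known which is the third. Then $\Theta$ consists of the permutations of $(1/(2p),1/4,1/4)$, and
\[
\kappa_1=\frac1{2p}+\frac12,\qquad\kappa_2=\frac1p+\frac14,\qquad\kappa_3=\frac3{2p}.
\]
The results of \cref{sec:theory} give the following exact conditions.
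\begin{center}
\begin{tabular}{ll}
Requirement & Possible if and only if\\ \hline
valid on $\calH(\Theta)$ & $p>1$\\
uniformly valid on $\calH(\Theta)$ & $p\geq4/3$\\
valid when the rough direction is random & $p>4/3$\\
linear and valid on $\calH(\Theta)$ & $p>3/2$
\end{tabular}
\end{center}
Here \cref{eq:Y} can be replaced by a simpler rule. Solve on three meshes, each refined as if two of the three directions were rough, and take the median. At least two of the three values are accurate, so their median is too.

\section{Summary}
\label{sec:summary}

Under an a priori error bound with unknown orders, linear estimators are governed by the componentwise maximum of all the possible vectors $\theta$. Uniformly valid estimators are governed by the maxima of pairs. No choice of the law of $\bsN$ in \cref{eq:umimc} closes this gap. The max--min estimator is uniformly valid whenever $\kappa_2<1$, and no estimator is when $\kappa_2>1$.

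The lower bounds are worst-case statements about black-box hierarchies. They do not assert that a particular equation is hard, and \cref{rem:directional} shows how extra structure avoids them. The estimators of \cref{prop:pointwise,thm:critical} serve to locate thresholds and are not intended for practical use; the latter also uses the constant in the error bound. One case is not settled here. For infinite $\Theta$ with $\kappa_1<1=\kappa_2$, \cref{thm:simplex} shows that uniform validity may or may not be possible, and we have no general criterion.

\end{document}
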